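# The second-order cost of mini-batches and dimension in stochastic approximation for streaming data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a stochastic gradient algorithm can approach the Cramér–Rao bound on a data stream, where each mini-batch is differentiated at a single point and an estimate may be requested at any time. Consider strongly convex objectives with Lipschitz Hessian in dimension $d$, and $N$ observations arriving in mini-batches of size $b$. The best possible guarantee on the mean squared error is $\Lambda/N+\mathcal D/N^2$, where $\Lambda/N$ is the Cramér–Rao bound and, up to logarithmic factors,
$$\mathcal D=\max\Big\{b,\ \min\{N^{3/5},N^{4/7}d^{1/7}\},\ \min\{N^{2/3},N^{4/7}d^{2/7},\sqrt{Nb},\,bd\}\Big\}.$$
We show i) that a corrected Polyak–Ruppert average attains this rate, ii) that no algorithm improves on it, whatever its memory and computing power, and iii) how the optimal dimension-free remainder varies for time-varying mini-batches of size $t^\rho$. It is $N^{-7/5}$ for $\rho\le1/4$ and changes regime at $\rho=1/4$, $1/2$ and $2$.

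## 1. Introduction

A learning system fed by a stream does not choose how its data are grouped, and it does not know when its estimate will be needed. Stochastic Gradient (SG) descent [17] suits this setting. With Polyak–Ruppert averaging [16, 18], its mean squared error after $N$ observations is asymptotic to the Cramér–Rao bound $\Lambda/N$, which is optimal in the local minimax sense [4].

Godichon-Baggioni, Werge and Wintenberger [10] proved a non-asymptotic, dimension-free version of this result for mini-batches of size $n_t=\lceil C_\rho t^\rho\rceil$, $|\rho|<1$. Their leading term depends on neither the mini-batches nor the learning rate. The cost of streaming therefore lies in the remainder, and they tune their algorithm by minimizing an upper bound on it. This leaves open how large the remainder must be, when mini-batches start to waste data, and whether averaging is the best way to process them.

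**Contributions.** We answer these questions by determining the optimal remainder, up to logarithmic factors, jointly in the sample size, the mini-batch size and the dimension. The answer has seven regimes. The lower bound covers all algorithms that query each mini-batch at one point. The upper bound comes from subtracting a correction from the Polyak–Ruppert average. In high dimension, the correction is computed on dyadic time scales without estimating the Hessian, using $O(d\log N)$ memory and $O(d)$ operations per observation. We also obtain the optimal dimension-free exponent for every mini-batch rate $\rho\ge0$.

**Organization.** Section 2 defines the problem and the criterion. Section 3 describes the algorithm. Section 4 states the matching bounds and specializes them to constant and time-varying mini-batches. Section 5 lists what remains open. Complete proofs are in Appendices A and B.

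## 2. Problem formulation

We estimate the minimizer $\theta^*$ of $F(\theta)=\mathbb E[f(\theta)]$, $\theta\in\mathbb R^d$, from i.i.d. copies $f_1,f_2,\dots$ of a differentiable random function $f$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Fix $0<\mu\le1/2$, $L\ge2$ and a starting point $\theta_{\rm in}$.

**Assumption 1** (strong convexity and smoothness). $F$ is twice differentiable, $\mu I\preceq\nabla^2F\preceq LI$, and $\|\theta_{\rm in}-\theta^*\|\le L$.

**Assumption 2** (Lipschitz Hessian). $\|\nabla^2F(\theta)-\nabla^2F(\theta')\|\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.

**Assumption 3** (gradient noise). For all $\theta$, $\mathbb E[\nabla f(\theta)]=\nabla F(\theta)$ and $\|\nabla f(\theta)-\nabla f(\theta^*)\|_4\le L\|\theta-\theta^*\|$. Moreover, $\|\nabla f(\theta^*)\|_4\le L$.

Let $\mathcal P_d$ be the class of these problems. Assumption 3 is the noise condition of [10]. Assumptions 1 and 2 are global versions of conditions that [10] imposes only relative to $\theta^*$, so our lower bound also applies to their class. Put
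$$H=\nabla^2F(\theta^*),\qquad\Sigma=\operatorname{Cov}(\nabla f(\theta^*)),\qquad\Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1}).$$

**Streaming framework and notation.** At time $t$, a mini-batch of $n_t$ observations arrives, and $N_t=n_1+\dots+n_t$. The sizes are deterministic and known.

**Assumption 4** (regular mini-batches). $(n_t)$ is non-decreasing, and $n_{2t}\le\kappa n_t$ for all $t$.

A *streaming algorithm* chooses one query point for mini-batch $t$, observes the $n_t$ gradients at that point, and reports an estimate $\hat\theta_t$. Its choices are arbitrary measurable functions of the gradients already observed and of a random seed. We measure it by
$$\operatorname{Def}_t=\sup_{\mathcal P_d}\ N_t^2\Big(\mathbb E\|\hat\theta_t-\theta^*\|^2-\frac{\Lambda}{N_t}\Big).$$
An error of $\Lambda/(N_t-x)$ with $x\ll N_t$ corresponds to a value of about $\Lambda x$. Thus $\operatorname{Def}_t$ counts wasted observations, like the deficiency of Hodges and Lehmann [11]. Our rate is
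$$\mathcal D(N,b,d)=\max\{b,D_1,D_2\},$$
$$D_1=\min\{N^{3/5},N^{4/7}d^{1/7}\},\qquad D_2=\min\{N^{2/3},N^{4/7}d^{2/7},\sqrt{Nb},\,bd\}.$$

## 3. Corrected stochastic streaming gradient algorithms

Epoch $e\ge0$ consists of the mini-batches $2^e\le t<2^{e+1}$. It is processed independently of the other epochs, with parameters
$$N=N_{2^{e+1}},\qquad b=n_{2^{e+1}},\qquad D=\mathcal D(N,b,d).$$
Work left unfinished at the end of an epoch is abandoned. The constants $C_0$ (large), $c_0$ (small) and $C_1$ (large) are chosen in this order and depend only on $\mu$ and $L$.

A *group of size $\ell$* is the shortest string of consecutive fresh mini-batches containing at least $\ell$ observations. It contains fewer than $\ell+b$. Each occurrence of $\bar g_\ell(x)$ denotes the mean gradient of a new such group, queried at $x$.

The routine $\operatorname{Solve}_\ell(v)$ approximates the solution of $\nabla F(x)=v$. It starts at $\theta_{\rm in}$, performs $\lceil C_1\log N\rceil$ updates $x\leftarrow x-C_0^{-1}(\bar g_\ell(x)-v)$, and returns $x$. Its observations are *discarded*, meaning that they do not enter the average below.

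**Runs and averaging.** A *run* starts at $\theta_0=\operatorname{Solve}_D(0)$. Step $k$ uses two groups of size $D$. Their observations are *retained* and form a set $I_k$ of size $\nu_k\in[2D,4D]$. With $x_i$ the query point of observation $i$, the Stochastic Streaming Gradient update is
$$\textbf{(SSG)}\qquad\theta_k=\theta_{k-1}-\gamma_k\sum_{i\in I_k}\nabla f_i(x_i).$$
Let $m_k$, $X_k$ and $G_k$ be the sums of $1$, $x_i$ and $\nabla f_i(x_i)$ over $I_1\cup\dots\cup I_k$. Each epoch has a *main run*, in which
$$x_i=\theta_{k-1}\quad(i\in I_k),\qquad\frac1{\gamma_k}=C_0D+\frac{m_kN}{C_0D^2}.$$

The ratio $X_k/m_k$ is a weighted Polyak–Ruppert average, as in [10]. Its error contains the term $H^{-1}G_k/m_k$, in which $G_k$ is observed. We remove this term using an approximation $W_k$ of $H^{-1}G_k$. The Corrected SSG estimate is
$$\textbf{(CSSG)}\qquad\hat\theta_t=\frac{\sum_{\rm runs}(X_k-W_k)}{\sum_{\rm runs}m_k}.$$
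In each run, $k$ is the last step whose correction is available at time $t$. If there is none in any run, we report $\theta_{\rm in}$.

**Dyadic correction.** For a vector $V$ and a scale $s\ge D$, put
$$w_s(V)=\frac{\operatorname{Solve}_\ell(\lambda V)-\operatorname{Solve}_\ell(0)}{\lambda},\qquad\lambda=\frac{\sqrt D}{s},\qquad\ell=\frac{sD}{N}.\tag{1}$$
The run pauses during this computation. Let $\sigma_1$ be the largest power of two not exceeding $N^2/D^3$, and let $\sigma_0\le\sigma_1$ be a power of two. Set $W'_0=0$. After each step $p$ divisible by $\sigma_0$, let $\sigma$ be the largest power of two that divides $p$ and is at most $\sigma_1$, and compute
$$W'_p=\begin{cases}w_{\sigma D}(G_p)&\text{if }\sigma=\sigma_1,\\ W'_{p-\sigma}+w_{\sigma D}(G_p-G_{p-\sigma})&\text{otherwise.}\end{cases}\tag{2}$$
Small increments of $G$ are thus inverted often and roughly, and large ones rarely and accurately.

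**Secant correction.** Given $\ell,r,\eta$, let $J=\lceil C_1\eta^{-1}\log N\rceil$. For $j\le J$, take a point $a_j$, draw $u_j$ uniformly on the unit sphere, and store
$$z_j=\frac{\bar g_\ell(a_j+ru_j)-\bar g_\ell(a_j-ru_j)}{2r}.$$
These vectors define a linear map $Q$ by
$$v_0=v,\qquad c_j=\eta d\langle u_j,v_{j-1}\rangle,\qquad v_j=v_{j-1}-c_jz_j,\qquad Qv=\sum_{j=1}^Jc_ju_j.\tag{3}$$
The secants are collected before the main run, in one of two ways.

- *Discarded secants.* Every $a_j$ equals the projection of one output of $\operatorname{Solve}_D(0)$ onto the ball of radius $L$ around $\theta_{\rm in}$. Take $\ell=D/d$, $r=\ell^{-1/4}$ and $\eta=c_0/d$.
- *Retained secants.* Take $\ell=D$, $r=(C_0D)^{-1/2}$ and $\eta=c_0/\sqrt D$. Perform a *pilot run* of $J$ steps with $\gamma_j=r^2$, querying the two groups of step $j$ at $\theta_{j-1}\pm ru_j$. Thus $a_j=\theta_{j-1}$. This run enters CSSG with zero correction. Set $Q=0$ unless $\|\theta_0-\theta_{\rm in}\|\le2L$ and $\max_j\|\theta_j-\theta_0\|\le D^{-1/4}$.

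**Algorithm 1 (CSSG).** In each epoch, use the first applicable line.

| Case | Condition | Correction of the main run |
|---|---|---|
| I | $D\ge N^{2/3}$ | $W_k=0$ |
| II | $D\ge\max\{N^{3/5},\sqrt{Nb}\}$ | $W_k=W'_k$, with $\sigma_0=1$ |
| III | $D\ge N^{4/7}d^{2/7}$ | $W_k=QG_k$, retained secants |
| IV | $D\ge\max\{N^{4/7}d^{1/7},bd\}$ | $W_k=QG_k$, discarded secants |
| V | $D\ge\max\{N^{3/5},bd\}$ | $W_k=W'_p+Q(G_k-G_p)$, discarded secants |

In Case V, $\sigma_0$ is the largest power of two not exceeding $N/(dD)$, and $p=\sigma_0\lfloor k/\sigma_0\rfloor$. Appendix A checks that some line always applies and that its parameters are well defined.

## 4. Non-asymptotic convergence analysis

### 4.1. Upper and lower bounds

**Theorem 1** (CSSG). *Suppose Assumptions 1–4 hold. There is $C=C(\mu,L,\kappa)$ such that, in every dimension and at every time $t\ge C(1+\log N_t)^C$, Algorithm 1 satisfies*
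$$\operatorname{Def}_t\le C(1+\log N_t)^C\,\mathcal D(N_t,n_t,d).$$

**Sketch of proof.** The unnormalized error is $-H^{-1}\sum_i\nabla f_i(\theta^*)$ plus a remainder of size $\sqrt D$. The Cauchy–Schwarz inequality bounds their correlation only by $\sqrt{ND}$. However, $G_k$ is nearly a linear combination of the noise terms whose coefficients nearly sum to zero. Smooth functions of $G_k$ are therefore almost uncorrelated with the leading term, which brings the bound down to $D$.

**Theorem 2** (all streaming algorithms). *Suppose Assumption 4 holds. There are $c,C>0$, depending only on $\kappa$, with the following property. Let $T\ge C$, and suppose that either the mini-batches are constant or $d\ge CT$. Then every streaming algorithm satisfies*
$$\operatorname{Def}_t\ge c\,\mathcal D(N_t,n_t,d)$$
*for at least a quarter of the times $t\in(T,2T]$. This holds already for problems with additive Gaussian gradient noise of known covariance.*

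**Sketch of proof.** One family of problems combines three obstacles. The curvature decreases away from $\theta^*$, so a query loses information in proportion to its distance from $\theta^*$. An unknown nonlinearity biases the gradients, which limits exploration further. Finally, the Hessian has an unknown perturbation. An algorithm that is efficient at many times must apply $H^{-1}$ accurately to many independent blocks of noise, and the first two obstacles prevent it from learning $H$ in enough directions.

**Related work.** The bounds of Bach and Moulines [1] and of [10] give a remainder $N^{-7/6}$ in the mean squared error. Gadat and Panloup [7] obtain $N^{-5/4}$ for single observations, under weaker convexity assumptions. ROOT-SGD [15] and Richardson–Romberg extrapolation [19] achieve a remainder $N^{-3/4}$ in root mean square. They differentiate each observation at two points, so they lie outside our model. The lower bounds in [4, 12] concern the leading term, and those in [2] concern Gaussian approximation for averaged SG.

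Several of our tools are classical. Estimating derivatives within stochastic approximation goes back to Venter [21] and Lai and Robbins [13]; see [9] for streaming Newton methods. Recursion (2) uses a binary indexed tree [5]. Recursion (3) combines a randomized linear solver [14] with spherical smoothing [6]. The lower bound starts from the identity behind the van Trees inequality [8], and isolates an unexplored block of a Gaussian matrix as in query lower bounds [20].

### 4.2. Constant and time-varying mini-batches

**Corollary 1** (constant mini-batches). *Let $n_t=b$, $N=bT$ and $T\ge C(1+\log N)^C$. With constants independent of $N$, $b$ and $d$,*
$$c\,\mathcal D(N,b,d)\le\inf_{\rm algorithms}\ \max_{T<t\le2T}\operatorname{Def}_t\le C(1+\log N)^C\,\mathcal D(N,b,d).$$

**The seven regimes.** Every term in the formula is needed, as these examples show.

| $\mathcal D$ | Active at $(\log_Nb,\log_Nd)$ | Limiting cost |
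|---|---|---|
| $N^{4/7}d^{1/7}$ | $(0,\ 0.1)$ | observations spent on the Hessian |
| $bd$ | $(0.33,\ 0.3)$ | one mini-batch per coordinate |
| $N^{4/7}d^{2/7}$ | $(0.5,\ 0.2)$ | bias from exploring with retained data |
| $N^{3/5}$ | $(0,\ 1)$ | observations spent on the directions of the noise |
| $\sqrt{Nb}$ | $(0.25,\ 1)$ | one mini-batch per new noise direction |
| $N^{2/3}$ | $(0.5,\ 1)$ | the error of uncorrected averaging |
| $b$ | $(0.8,\ 1)$ | a single mini-batch |

**Corollary 2** (time-varying mini-batches). *Let $n_t=\lceil C_\rho t^\rho\rceil$ with $\rho\ge0$. Consider guarantees*
$$\mathbb E\|\hat\theta_t-\theta^*\|^2\le\Lambda/N_t+CN_t^{-e}\qquad(t\ge C)$$
*that hold on $\mathcal P_d$ for every $d$, with $C$ independent of $d$. The supremum of the exponents $e$ that streaming algorithms can achieve is*
$$e(\rho)=\begin{cases}7/5&0\le\rho\le1/4,\\ (3+2\rho)/(2+2\rho)&1/4\le\rho\le1/2,\\ 4/3&1/2\le\rho\le2,\\ (2+\rho)/(1+\rho)&\rho\ge2.\end{cases}$$
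*It is attained, up to logarithmic factors, with $O(d\log N_t)$ memory and $O(d)$ operations per observation besides the gradient evaluation.*

**Dependence on the mini-batch rate $\rho$.** The tuning recommended in [10] gives the same remainder bound for all $|\rho|<1$. It corresponds to a learning rate per observation of order $N_t^{-2/3}$. Corollary 2 shows that the optimal remainder does depend on $\rho$. Growing mini-batches cost nothing in the exponent up to $\rho=1/4$. For $1/2\le\rho\le2$, averaging with burn-in, restarts and that order of learning rate is optimal, and no preconditioner or Hessian estimate improves the dimension-free exponent.

## 5. Conclusions

We determined, up to logarithms, the number of observations that a streaming algorithm must waste, as a function of the sample size, the mini-batch size and the dimension. A corrected Polyak–Ruppert average attains it without knowing when the stream ends.

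**Future perspectives.** We have not optimized the logarithmic factors or the dependence on $\mu$ and $L$, and Algorithm 1 uses these two constants. For growing mini-batches with $d<CT$, we prove only the upper bound. There, the small early mini-batches could be used to learn the Hessian, and the rate may be smaller. Dependent observations are another open case.

## Appendix A. Proofs

Propositions 1–4 are proved in Appendix B. Assumption 4 gives $tn_t/(2\kappa)\le N_t\le tn_t$ and $N_{2t}\le2\kappa N_t$. Hence $\mathcal D(N_t,n_t,d)$ is non-decreasing and grows by at most a factor $2\kappa$ when $t$ doubles.

### A.1. Proof of the upper bound

Translate so that $\theta^*=0$. Constants depend only on $\mu,L,\kappa$, and $x\lesssim y$ means $x\le C(1+\log N)^Cy$. Fix an epoch, and note that $\max\{b,N^{4/7}\}\le D\le N$. The role of each mini-batch is deterministic, so different routines and runs use independent observations.

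Write
$$\nabla f_i(x)=Hx+R(x)+\xi_i+\zeta_i(x),\qquad R(x)=\nabla F(x)-Hx,\qquad\xi_i=\nabla f_i(0).$$
Both $\xi_i$ and $\zeta_i(x)$ are centered, with $\|\xi_i\|_4\le L$ and $\|\zeta_i(x)\|_4\le2L\|x\|$. The derivative $\nabla R$ is $L$-Lipschitz and vanishes at $0$, so
$$\|R(x)-R(y)\|\le L(\|x\|+\|y\|)\|x-y\|.\tag{4}$$
For $0\le h\le1/L$, the map $x\mapsto x-h\nabla F(x)$ is $(1-\mu h)$-Lipschitz. The inverse map $\Phi=(\nabla F)^{-1}$ satisfies $\Phi(0)=0$, $\nabla\Phi(0)=H^{-1}$ and $\|\nabla\Phi\|\le1/\mu$, and $\nabla\Phi$ is $L/\mu^3$-Lipschitz.

**Lemma 1** (Solve). *For $1\le\ell\le N$ and deterministic $v$,*
$$\|\operatorname{Solve}_\ell(v)-\Phi(v)\|_4^2+\|\mathbb E\operatorname{Solve}_\ell(v)-\Phi(v)\|\le C(1+\|v\|)^2/\ell.$$

*Proof.* Let $h=1/C_0$, and let $e_j$ be the error after $j$ updates. Proposition 1 gives
$$\|e_j\|_4^2\le(1-\mu h)^2\|e_{j-1}\|_4^2+Ch^2\ell^{-1}\big((1+\|v\|)^2+\|e_{j-1}\|_4^2\big),$$
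with $C$ independent of $C_0$. For large $C_0$, it follows that $\|e_j\|_4^2\le C(1+\|v\|)^2((1-\mu h)^j+1/\ell)$. Linearizing $\nabla F$ at $\Phi(v)$ gives
$$\|\mathbb Ee_j\|\le(1-\mu h)\|\mathbb Ee_{j-1}\|+Lh\|e_{j-1}\|_2^2.$$
After $\lceil C_1\log N\rceil$ updates, the transient terms in both recursions are at most $C(1+\|v\|)^2/N$. ∎

In a run, let $S_k$ be the sum of the $\xi_i$ over $I_1\cup\dots\cup I_k$.

**Lemma 2** (runs). *In a main or pilot run, let $0\le k''\le k'\le k$ and $V=G_{k'}-G_{k''}$.*

*(a) $\|\theta_k\|_4^2\le C\gamma_k$, $\ \|G_k\|_4^2\le C/\gamma_k$, $\ \|V\|_4^2\le C(m_{k'}-m_{k''})$ and $\|\mathbb EV\|\lesssim1$.*

*(b) $X_k=-H^{-1}S_k+H^{-1}G_k+U_k$, where $\|U_k\|_2^2+|\mathbb E\langle H^{-1}S_k,U_k\rangle|\lesssim D$.*

*(c) If $\Psi:\mathbb R^d\to\mathbb R^d$ is deterministic, $\|\nabla\Psi\|\lesssim1$, and $\nabla\Psi$ is $\lambda$-Lipschitz, then*
$$|\mathbb E\langle H^{-1}S_k,\Psi(V)\rangle|\lesssim D+\lambda/\gamma_k.$$

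*Proof.* Put $h_k=\gamma_k\nu_k\le4/C_0$. In both kinds of run, $\gamma_0=1/(C_0D)$ and $0\le1/\gamma_k-1/\gamma_{k-1}\le\nu_k/C_0$. Thus $\gamma_k/\gamma_{k-1}\ge1-h_k/C_0$, and Proposition 2 applies. Moreover,
$$\sum_k\nu_k\gamma_k^{1/2}\lesssim D,\qquad\text{and hence}\qquad\sum_k\nu_k\gamma_k\lesssim\sqrt D.\tag{5}$$
For the main run, this follows from $\sum_k\nu_km_k^{-1/2}\le2\sqrt N$. For the pilot run, it follows from $J\lesssim\sqrt D$. In both, $x_i=\theta_{k-1}+o_i$ for $i\in I_k$, where the offsets are centered, independent of the observations, and satisfy $\|o_i\|\le\gamma_k^{1/2}$.

*Moments.* Proposition 1 gives
$$\begin{aligned}\|\theta_k\|_4^2&\le\big((1-\mu h_k)\|\theta_{k-1}\|_4+Lh_k\gamma_k^{1/2}\big)^2+Ch_k\gamma_k(1+\|\theta_{k-1}\|_4^2)\\&\le(1-\mu h_k/2)\|\theta_{k-1}\|_4^2+Ch_k\gamma_k.\end{aligned}$$
Lemma 1 and Proposition 2(i) yield $\|\theta_k\|_4^2\le C\gamma_k$. The same bound holds for the linearized process
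$$y_0=\theta_0,\qquad y_k=y_{k-1}-\gamma_k\sum_{i\in I_k}\big(H(y_{k-1}+o_i)+\xi_i\big).$$
The difference $e_k=\theta_k-y_k$ satisfies $e_k=(I-h_kH)e_{k-1}-\gamma_k\sum_{i\in I_k}(R(x_i)+\zeta_i(x_i))$. Hence
$$\|e_k\|_2^2\le\big((1-\mu h_k)\|e_{k-1}\|_2+Ch_k\gamma_k\big)^2+Ch_k\gamma_k^2,$$
and Proposition 2(i) gives $\|e_k\|_2\le C\gamma_k$.

*Coefficients.* Write $y_k=y_k^\circ+\sum_iA_{k,i}\xi_i$, where $y_k^\circ$ depends only on $\theta_0$ and the offsets, and the matrices $A_{k,i}$ are deterministic. Let $\Pi_k=\prod_{j\le k}(I-h_jH)$. By induction and Proposition 2(i),
$$\sum_iA_{k,i}=H^{-1}(\Pi_k-I),\qquad\sum_i\|A_{k,i}\|^2\le C\gamma_k,\qquad\|\Pi_k\|\le\gamma_k/\gamma_0.$$
Lemma 1 also gives $\|\mathbb Ey_k\|=\|\Pi_k\mathbb E\theta_0\|\le C\gamma_k$.

We have $G_k=\sum_{j\le k}(\theta_{j-1}-\theta_j)/\gamma_j$. Define $\tilde G_k=G_k^\circ+\sum_iB_{k,i}\xi_i$ by the same formula with $y$ in place of $\theta$. Apply Proposition 2(ii) in turn to $\theta_j$, $e_j$, $\mathbb E\theta_j$, $(A_{j,i})_i$ and $H^{-1}\Pi_j$. This gives
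$$\|G_k\|_4^2\le\frac C{\gamma_k},\quad\|G_k-\tilde G_k\|_2+\|\mathbb EG_k\|\lesssim1,\quad\sum_i\|B_{k,i}\|^2\le\frac C{\gamma_k},\quad\Big\|\sum_iB_{k,i}\Big\|\lesssim D.\tag{6}$$

*Part (a).* It remains to bound $\|V\|_4$. Put $s=m_{k'}-m_{k''}$. If $s\le1/\gamma_{k''}$, summing drift and noise separately gives $\|V\|_4\le C(s\gamma_{k''}^{1/2}+\sqrt s)\le C\sqrt s$. Otherwise $1/\gamma_{k'}\le2s$, and (6) suffices.

*Part (b).* Summing the gradients gives $U_k=-H^{-1}\sum_i(R(x_i)+\zeta_i(x_i))$. By (4) and (5), $\|U_k\|_2^2\lesssim D$. By martingale orthogonality, the terms $\zeta_i$ contribute at most $C\sum_i\|x_i\|_2\lesssim D$ to the correlation with $H^{-1}S_k$.

For $i\in I_j$, Proposition 3 gives $|\mathbb E\langle H^{-2}S_k,R(y_{j-1}+o_i)\rangle|\le C\gamma_j^{1/2}$. By (4) and Hölder's inequality, replacing $y_{j-1}+o_i$ by $x_i$ costs at most $C\sqrt N\gamma_j^{3/2}\le C\gamma_j^{1/2}$. Now sum over $i$ and use (5).

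*Part (c).* Replacing $V$ by $\tilde G_{k'}-\tilde G_{k''}$ costs $\lesssim\sqrt N\le D$. Then apply Proposition 3 and (6). ∎

**Lemma 3** (secants). *For deterministic $v$, $\|(Q-H^{-1})v\|_2^2\lesssim\epsilon^2\|v\|^2$, where $\epsilon^2=\sqrt{d/D}$ for discarded secants with $d\le D$, and $\epsilon^2=d/\sqrt D$ for retained secants with $d\le\sqrt D$.*

*Proof.* In both cases, $\eta d\le c_0$ and $\ell r^2\ge1/C_0$. Suppose first that $\|a_j\|+r\le\omega$ for all $j$, with a constant $\omega\le4L$. Let $\mathbb E_j$ denote expectation given the past before $u_j$ is drawn.

By the divergence theorem, $\bar H_j=d\,\mathbb E_j[z_ju_j^\top]$ is the average of $\nabla^2F$ over the ball of radius $r$ around $a_j$. Thus $\bar H_j\succeq\mu I$ and $\|\bar H_j-H\|\le L\omega$. For $e_j=z_j-Hu_j$,
$$\mathbb E_j[\|e_j\|^2\mid u_j]\le C\big(\omega^2+1/(\ell r^2)\big)\le C.$$
Therefore
$$\mathbb E_j\|v_j\|^2\le(1-2\mu\eta+C\eta^2d)\|v_{j-1}\|^2\le(1-\mu\eta)\|v_{j-1}\|^2.$$
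From (3), $HQv-v=-v_J-\sum_jc_je_j$, and $\mathbb E_j[c_je_j]=\eta(\bar H_j-H)v_{j-1}$. Sum these conditional means by Minkowski's inequality and the centered terms by orthogonality. This gives
$$\|(Q-H^{-1})v\|_2^2\le C\Big(\frac1N+\omega^2+\frac{\eta d}{\ell r^2}\Big)\|v\|^2.\tag{7}$$

For discarded secants, condition on $a_1$ and take $\omega=\|a_1\|+r$. Lemma 1 gives $\mathbb E\|a_1\|^2\le C/D$, and the claim follows.

For retained secants, Lemma 2(a) and Markov's inequality show that $Q$ is set to zero with probability at most $CJ/D\lesssim D^{-1/2}$. Otherwise, $Q$ equals the map obtained by replacing $a_j$ with $\theta_0$ from the first time that $\|a_j-\theta_0\|>D^{-1/4}$. Apply (7) to this modified map, conditionally on $\theta_0$ with $\|\theta_0-\theta_{\rm in}\|\le2L$, taking $\omega=\|\theta_0\|+2D^{-1/4}$. ∎

**Proof of Theorem 1.**

*The cases are exhaustive.* If the conditions of I and III fail, $D\ge D_2$ forces $D\ge\min\{\sqrt{Nb},bd\}$. If also $D\ge N^{3/5}$, the condition of II or V holds. Otherwise $D\ge N^{4/7}d^{1/7}$ and $d<N^{1/5}$. Then $D\ge\sqrt{Nb}$ implies $b<N^{1/5}$, so $D\ge bd$ in either event and IV applies.

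In Case III, $D^{7/2}\ge dN^2>dD^3$, so $d\le\sqrt D$. In Case V, the failure of II gives $D^2<Nb\le ND/d$. The failure of IV gives $D^2<N^4d/D^5\le Nd$. Thus
$$D\le N/d\le N^2/D^2,\tag{8}$$
and $1\le\sigma_0\le\sigma_1$.

*Negligible terms.* Fix a time $t$. Let $S$ be the sum of the $\xi_i$ that this epoch contributes to $\hat\theta_t$. Call $Y$ *negligible* if
$$\|Y\|_2^2+|\mathbb E\langle H^{-1}S,Y\rangle|\lesssim D.$$
A sum of $O(\log N)$ negligible terms is negligible. Distinct runs are independent, so each $U_k$ is negligible. We show that $W_k-H^{-1}G_k$ is negligible too.

In Case I and in a pilot run, $W_k=0$ and $1/\gamma_k\le CD$. Lemma 2(a) and (c) then suffice. In all other runs, $1/\gamma_k\le CN^2/D^2$.

*Secant terms.* These have the form $(Q-H^{-1})V$, with $Q$ independent of the main run. By Lemmas 2 and 3, their second moments in Cases III, IV and V are, up to logarithmic factors, at most
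$$\frac d{\sqrt D}\cdot\frac{N^2}{D^2},\qquad\sqrt{\frac dD}\cdot\frac{N^2}{D^2},\qquad\sqrt{\frac dD}\cdot\frac Nd.$$
The first two are at most $D$ by the case conditions. The third is at most $D$ because (8) gives $dD^3\ge D^5/N\ge N^2$.

For the correlation, write $S=S_k+S'$, where $S'$ comes from the pilot run, if there is one. By independence, the correlation equals
$$\mathbb E\langle H^{-1}S_k,(\mathbb EQ-H^{-1})V\rangle+\mathbb E\langle H^{-1}S',(Q-H^{-1})\mathbb EV\rangle.$$
Its absolute value is $\lesssim D+\sqrt N\lesssim D$, by Lemmas 2 and 3.

*Dyadic terms.* Here $D\ge N^{3/5}$. By (2), $W'_p-H^{-1}G_p$ is a sum of at most one term $w_s(V)-H^{-1}V$ per scale, where $D\le s\le N^2/D^2$ and $\|V\|_4^2\le Cs$. In (1), we then have $1\le\ell\le N$ and $\|\lambda V\|_4\le C$.

Put $\Psi(v)=\Phi(\lambda v)/\lambda-H^{-1}v$. Then $\|\Psi(v)\|\le C\lambda\|v\|^2$, and $\nabla\Psi$ is bounded and $C\lambda$-Lipschitz. Applying Lemma 1 conditionally on the whole run gives
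$$\|w_s(V)-H^{-1}V\|_2\le C\Big(\lambda s+\frac1{\lambda\sqrt\ell}\Big)=C\Big(\sqrt D+\frac{\sqrt{sN}}D\Big)\le C\sqrt D.$$
The conditional mean of this term differs from $\Psi(V)$ by at most $C/(\lambda\ell)$ in $L^2$. By Lemma 2(c), its correlation with $H^{-1}S$ is
$$\lesssim D+\frac{\lambda N^2}{D^2}+\frac{\sqrt N}{\lambda\ell}\le D+\frac{N^2}{D^{5/2}}+\Big(\frac ND\Big)^{3/2}\le3D.$$

*Unused observations.* Initializations and unfinished steps use $\lesssim D$ observations. Discarded secants use $\lesssim d(D/d+b)\le2D$. At scale $s$, there are at most $N/s$ calls to (1), each using $\lesssim sD/N+b$ observations. Their total is $\lesssim D+Nb/s$. This is $\lesssim D$, since $s\ge D$ in Case II and $s\ge N/(2d)$ in Case V.

*Conclusion.* Now let $N$ and $D$ refer to the current epoch, and let $m$ be the denominator of CSSG. There are $O(\log N)$ independent epochs, so the leading term of one is uncorrelated with the remainder of another. Hence
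$$m^2\,\mathbb E\|\hat\theta_t\|^2-m\Lambda\lesssim D,\qquad N_t-m\lesssim D.$$
Since $D\le CN_tt^{-1/3}$, the hypothesis on $t$ ensures $m\ge N_t/2$. Therefore
$$N_t^2\,\mathbb E\|\hat\theta_t\|^2-N_t\Lambda\lesssim D+\Lambda N_t(N_t-m)/m\lesssim D.\qquad∎$$

### A.2. Proof of the lower bound

Take $\theta_{\rm in}=0$, $b=n_T$ and $N=N_T$. Constants now depend only on $\kappa$. Fix an algorithm and $\Delta\ge1$, and call $t$ *good* if $\operatorname{Def}_t\le\Delta$.

**Lemma 4.** *Under the hypotheses of Theorem 2, suppose that more than three quarters of the times in $(T,2T]$ are good. Then $\Delta\ge cb$. Moreover, for all $\tau\in[b,N]$ and $\delta\in(0,1]$, with $d_\tau=\min\{d,N/\tau\}$,*
$$\Delta\ge c\min\big\{d_\tau^2\delta^{-4},\ \ d_\tau\max\{b,\delta^{-4}\},\ \ N/\sqrt\tau,\ \ \delta^2\tau\big\}.\tag{9}$$

*Proof.* **Step 1: blocks.** Changing $\tau$ by a constant factor, assume $\tau=pb$ with an integer $1\le p\le T/4$. At least $T/4$ pairs $(t,t+p)$ in $(T,2T]$ consist of good times. Selecting one residue class modulo $p$ gives $K\asymp N/\tau$ disjoint blocks $(t_k,t_k+p]$ with good endpoints. Each contains between $\tau$ and $\kappa\tau$ observations. We stop the stream at the last endpoint $\bar t$.

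Call the first $t_0$ mini-batches *old* and the others *new*, where $t_0=0$ for constant mini-batches and $t_0=T$ otherwise. New mini-batches have sizes in $[b,\kappa b]$. The ratio $t_0/d$ can be made as small as needed through the constant in Theorem 2.

**Step 2: the problems.** Put $r^2=\min\{\delta^2,1/(\delta^2b)\}$ and $\varrho(x)=\min\{1,\|x\|\}$. For $a\in\mathbb R^d$ and symmetric $B$, define
$$\psi(x)=\int_0^{\|x\|}\frac{s^2}{1+s}\,ds,\qquad\chi(s)=r^2(1-e^{-s/r^2}),\qquad\phi_B(x)=\frac\delta2e^{-\|x\|^2/\delta^2}x^\top Bx,$$
$$F_{a,B}(x)=\tfrac12\|x\|^2-\varepsilon_1\psi(x)+\varepsilon_2\big[\langle a,x\rangle\chi(\|x\|^2)+\phi_B(x)\big].$$
The losses are $f_i(\theta)=F_{a,B}(\theta-\theta^*)+\langle\xi_i,\theta\rangle$, with $\xi_i\sim\mathcal N(0,I/d)$. Draw the parameters independently:

- $a\sim\mathcal N(0,I/d)$.
- $B$ has density proportional to $\exp(-d\|B\|_F^2/4)$, where $\|\cdot\|_F$ is the Frobenius norm.
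- $\theta^*$ has density $\varpi(\theta)=\prod_j\sqrt d\cos^2(\pi\sqrt d\,\theta_j/2)$ on $[-d^{-1/2},d^{-1/2}]^d$.

Then $\|\theta^*\|\le1$ and $\mathbb E\|\nabla\log\varpi(\theta^*)\|^2=\pi^2d^2$. Since $\mathbb E\|B\|\le2$ [3], the event $\mathcal G=\{\|a\|,\|B\|\le3000\}$ has probability at least $0.999$.

The Hessian of $\psi$ is Lipschitz with an absolute constant, and its eigenvalues lie in $[\varrho/2,2\varrho]$. Up to a linear function, the bracket equals $-r^3\varphi_1(x/r)+\delta^3\varphi_2(x/\delta)$, where
$$\varphi_1(y)=\langle a,y\rangle e^{-\|y\|^2},\qquad\varphi_2(y)=\tfrac12y^\top By\,e^{-\|y\|^2}.$$
On $\mathcal G$, its second and third derivatives are therefore bounded in operator norm by an absolute constant. At the origin, its gradient is zero and its Hessian is $\delta B$.

Choose $\varepsilon_1\le1/12$ and then $\varepsilon_2\le1$ to be sufficiently small absolute constants. On $\mathcal G$, the problem then belongs to $\mathcal P_d$, with
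$$H=I+\varepsilon_2\delta B,\qquad\|H-I\|\le\tfrac14,\qquad\tfrac14\varepsilon_1\varrho(x)I\preceq H-\nabla^2F_{a,B}(x)\preceq3\varepsilon_1\varrho(x)I.\tag{10}$$

**Step 3: consequences of a small risk.** Let $x_i$ be the query point of observation $i$ minus $\theta^*$. Put
$$S_t=\sum_{i\le N_t}\xi_i,\qquad E_t=N_t(\hat\theta_t-\theta^*),\qquad Y_t=HE_t+S_t.$$
We claim that, for good $t$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\|Y_t\|^2+\sum_{i\le N_t}\varrho(x_i)\Big)\Big]\le C\Delta.\tag{11}$$

Fix $(a,B)\in\mathcal G$, and let $H_i=\nabla^2F_{a,B}(x_i)=H-R_i$. The gradient in $\theta^*$ of the joint log-density of $\theta^*$ and the observations, divided by $d$, is
$$Z=d^{-1}\nabla\log\varpi(\theta^*)-\sum_{i\le N_t}H_i\xi_i.$$
Integration by parts in $\theta^*$ gives $\mathbb E\langle\hat\theta_t-\theta^*,H^{-2}Z\rangle=\operatorname{Tr}(H^{-2})/d=\Lambda$.

By (10), $0\preceq R_i$ and $\|R_i\|\|H^{-1}\|\le1$. Thus $\operatorname{Tr}(H^{-4}R_i^2)\le\operatorname{Tr}(H^{-3}R_i)$, and
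$$d^{-1}\operatorname{Tr}(H^{-4}H_i^2)\le\Lambda-d^{-1}\operatorname{Tr}(H^{-3}R_i)\le\Lambda-c\varrho(x_i).$$
Martingale orthogonality gives $\mathbb E\|H^{-2}Z\|^2\le C+N_t\Lambda-c\sum_i\mathbb E\varrho(x_i)$. Expanding the square, we obtain
$$\mathbb E\|E_t-H^{-2}Z\|^2+c\sum_i\mathbb E\varrho(x_i)\le\mathbb E\|E_t\|^2-N_t\Lambda+C\le\Delta+C.$$
Finally, $Z+HS_t=d^{-1}\nabla\log\varpi(\theta^*)+\sum_iR_i\xi_i$ has second moment at most $C+C\sum_i\mathbb E\varrho(x_i)$. Since $Y_t=H(E_t-H^{-2}Z)+H^{-1}(Z+HS_t)$, (11) follows.

**Step 4: conditioning.** Let $\mathcal H_a$ be generated by the seed, $\theta^*$, $B$ and all observed gradients $g_i$. Define $\mathcal H_B$ in the same way, revealing $a$ instead of $B$. The queries and all $E_t$ are measurable for both.

The map $\nabla F_{a,B}$ is affine in $(a,B)$. Hence $a$ is Gaussian given $\mathcal H_a$, and $B$ is Gaussian given $\mathcal H_B$. Since $S_t=\sum_{i\le N_t}(g_i-\nabla F_{a,B}(x_i))$, the vector $Y_t$ is conditionally Gaussian in both cases.

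For either field $\mathcal H$, the event $\Omega_{\mathcal H}=\{\mathbb P(\mathcal G^c\mid\mathcal H)\le1/12\}$ has probability at least $0.988$. Proposition 4(i) and (11) give, for good $t\le\bar t$,
$$\mathbb E\big[\mathbf 1_{\Omega_{\mathcal H}}\,\mathbb E(\|Y_t\|^2\mid\mathcal H)\big]\le C\Delta.\tag{12}$$
We work on the intersection of $\mathcal G$ and these two events. Below, *typically* means outside a further event of probability at most $1/50$. There are fewer than ten such exclusions, so all the resulting statements hold together with positive probability.

**Step 5: exploration is limited.** Let $\chi_i=\chi(\|x_i\|^2)\le r^2$ and $\mathcal E=\sum_{i\le N_{\bar t}}\chi_i$. The gradient of $\langle a,x\rangle\chi(\|x\|^2)$ at $x_i$ is $M_ia$, where
$$M_i=\chi_iI+2\chi'(\|x_i\|^2)x_ix_i^\top.$$
By concavity of $\chi$, $\chi_iI\preceq M_i\preceq3\chi_iI$. Given $\mathcal H_a$, the precision matrix of $a$ is
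$$d\Big(I+\varepsilon_2^2\sum_iM_i^2\Big)\preceq d(1+9r^2\mathcal E)I,$$
and the part of $Y_{\bar t}$ that depends on $a$ is $-\varepsilon_2\sum_iM_ia$. Hence
$$\mathbb E(\|Y_{\bar t}\|^2\mid\mathcal H_a)\ge\frac{\varepsilon_2^2\,\mathcal E^2}{1+9r^2\mathcal E}.$$
By (12) and Markov's inequality, typically $\mathcal E\le C(\sqrt\Delta+r^2\Delta)$.

Put $u(x)=e^{-\|x\|^2/(2\delta^2)}x$, so that $\|u(x)\|\le\min\{\|x\|,\delta\}$. Let $u_t$ be its value at the query of mini-batch $t$, and let $\Gamma_t=\delta^2n_tu_tu_t^\top$. Since $\chi(s)\ge\min\{s,r^2\}/2$, the choice of $r$ gives
$$q:=\sum_{t\text{ new}}\min\{1,\operatorname{Tr}\Gamma_t\}\le C\delta^2\mathcal E\le C\delta^2(\sqrt\Delta+r^2\Delta).\tag{13}$$

**Step 6: the unexplored subspace.** Let $\mathcal S_0$ be the span of the old $u_t$. Let $\Gamma'$ be the sum of the new $\Gamma_t$ with trace at most one. Let $\mathcal S$ be spanned by $\mathcal S_0$, the remaining new $u_t$, and the eigenvectors of $\Gamma'$ with eigenvalue above one. Then $\dim\mathcal S\le\dim\mathcal S_0+q$. The projection $P$ onto $\mathcal S^\perp$ is $\mathcal H_B$-measurable and satisfies $P(\sum_t\Gamma_t)P\preceq I$.

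Direct differentiation gives
$$\nabla\phi_B(x)=\delta e^{-\|x\|^2/\delta^2}(I-xx^\top/\delta^2)Bx.$$
Since $\|I-yy^\top\|\le e^{\|y\|^2/2}$, we have $\|\nabla\phi_B(x)\|\le\delta\|Bu(x)\|$. On symmetric matrices $A=PAP$, the posterior precision form of $B$ therefore satisfies
$$\frac d2\|A\|_F^2+d\varepsilon_2^2\sum_i\|\nabla\phi_A(x_i)\|^2\le\frac{3d}2\|A\|_F^2.$$
The right side is three times the prior precision form.

Let $Y^k$, $E^k$ and $S^k$ be the increments of $Y$, $E$ and $S$ over block $k$. Given $\mathcal H_B$, the part of $Y^k$ that depends on $B$ is
$$\mathcal L_k(B)=\varepsilon_2\Big(\delta BE^k-\sum_{i\in\text{block }k}\nabla\phi_B(x_i)\Big).$$
Let $\tilde B$ be an independent copy of $B$ under the prior. By Proposition 4(ii),
$$\mathbb E(\|Y^k\|^2\mid\mathcal H_B)\ge\tfrac13\,\mathbb E_{\tilde B}\|\mathcal L_k(P\tilde BP)\|^2.$$
Also $\mathbb E_{\tilde B}\|P\tilde BPv\|^2=d^{-1}(\operatorname{rank}P+1)\|Pv\|^2$. If $\operatorname{rank}P\ge d/2$, Minkowski's inequality then gives
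$$\|PE^k\|\le\frac C\delta\,\mathbb E(\|Y^k\|^2\mid\mathcal H_B)^{1/2}+\sum_{i\in\text{block }k}\|Pu(x_i)\|.$$

Put $v_k=H^{-1}S^k=H^{-1}Y^k-E^k$. Sum over $k$, and apply Markov's inequality to the sums using (11) and (12). Typically, whenever $\operatorname{rank}P\ge d/2$,
$$\sum_k\|Pv_k\|\le\frac{CK\sqrt\Delta}\delta+\sum_i\|Pu(x_i)\|\le\frac{CK\sqrt\Delta}\delta+C\Delta.\tag{14}$$

**Step 7: the noise leaves the explored subspace.** The $S^k$ are independent centered isotropic Gaussian vectors with total variances in $[\tau,\kappa\tau]$. For small $c$, $\mathbb P(\|S^k\|\le c\sqrt\tau)\le1/100$ in every dimension. Typically at least half of them exceed this threshold, so $\sum_k\|v_k\|\ge c_1K\sqrt\tau$.

Write $I-P=P_0+P_1$, where $P_0$ projects onto $\mathcal S_0$ and $P_1$ is an orthogonal projection of rank at most $q$. The pair $(P_0,H)$ is independent of the $S^k$. Hence, typically,
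$$\sum_k\|P_0v_k\|\le CK\sqrt{\tau t_0/d}.$$
A standard Gaussian $d\times K$ matrix has expected operator norm at most $\sqrt d+\sqrt K$ [3]. Hence, typically,
$$\sum_k\|P_1v_k\|\le\sqrt{Kq}\,\big\|[v_1,\dots,v_K]\big\|\le CK\sqrt{\tau q/\min\{K,d\}}.$$
This last bound is valid however $P_1$ depends on the noise.

Recall that $t_0/d$ is small. Either $q\ge c\min\{K,d\}$, or both $\operatorname{rank}P\ge d/2$ and $\sum_k\|Pv_k\|\ge c_1K\sqrt\tau/2$. By (13) and (14), one of the inequalities
$$\delta^2\sqrt\Delta+\min\{\delta^4,1/b\}\,\Delta\ge c\min\{K,d\},\qquad K\sqrt\Delta/\delta+\Delta\ge cK\sqrt\tau$$
must hold. Both are deterministic. Since $K\asymp N/\tau$, they imply (9).

**Step 8: the bound $\Delta\ge cb$.** Suppose the mini-batches are constant. The first query is independent of $\theta^*$. For an independent copy $\theta'$ of $\theta^*$ and any fixed $x$,
$$2\,\mathbb E\varrho(x-\theta^*)\ge\mathbb E\varrho(\theta^*-\theta')\ge\mathbb E\|\theta^*-\theta'\|^2/4\ge c.$$
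The first mini-batch thus contributes at least $cb$ to (11).

If instead $d\ge CT$, repeat Steps 6 and 7 with $\delta=1$, $p=1$ and a single block, declaring all $\bar t\le2T$ mini-batches old. The last query is chosen before its noise is drawn, so $(P_0,H)$ is still independent of $S^1$. Now $q=0$ and every $Pu(x_i)$ vanishes. The first inequality in (14) gives $c\sqrt b\le C\sqrt\Delta$. ∎

**Proof of Theorem 2.** Under the hypotheses of Lemma 4, we show that $\Delta\ge cD_j$ for $j=1,2$. We may assume $D_j>b$. In each case we choose $\tau\in[D_j,N]$ with $\tau\le N^2/D_j^2$, and take $\delta^2=D_j/\tau$. The last two terms of (9) are then at least $D_j$.

For $D_1$, take $\tau=N^2/D_1^2$. Each of the first two terms of (9) is at least
$$d_\tau\delta^{-4}=\min\{dN^4/D_1^6,\ N^3/D_1^4\}\ge D_1.$$

For $D_2$, take $\tau=\max\{D_2,D_2^{3/2}/d\}$. This choice is allowed because $D_2^3\le N^2$ and $D_2^{7/2}\le dN^2$. We have $d_\tau\tau=\min\{d\tau,N\}\ge D_2^{3/2}$, so $d_\tau^2\delta^{-4}\ge D_2$. Moreover,
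$$d_\tau b=\min\{bd,\ Nb/D_2,\ Nbd/D_2^{3/2}\}\ge D_2.$$

Thus $\Delta\ge c_*\mathcal D(N,b,d)$ whenever $\Delta\ge1$ and more than three quarters of the times are good. Take $\Delta=c_*\mathcal D(N,b,d)/2$, which is at least one for $T\ge C$. At least a quarter of the times are then not good. ∎

### A.3. Proofs of the corollaries

Corollary 1 combines Theorems 1 and 2 with $\kappa=1$.

For Corollary 2, Assumption 4 holds with $\kappa=\lceil2^\rho\rceil$, and $n_t\asymp N_t^{\rho/(1+\rho)}$. For $d\ge N$,
$$\mathcal D(N,b,d)=\max\big\{b,\ N^{3/5},\ \min\{N^{2/3},\sqrt{Nb}\}\big\}.\tag{15}$$
At $(N,b)=(N_t,n_t)$, this is of order $N_t^{2-e(\rho)}$. Theorem 2, with $d$ large, excludes every exponent above $e(\rho)$.

For the upper bound, run Algorithm 1 with $D$ equal to the right side of (15), whatever the dimension. Only Cases I and II occur, and their analysis does not involve $d$. Recursion (2) stores one pair $(G_p,W'_p)$ per scale, and each vector update can be charged to a fresh observation. This gives the stated memory and operation counts. ∎

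## Appendix B. Technical propositions

**Proposition 1.** *If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$. In particular, martingale differences satisfy $\|\sum_iY_i\|_4^2\le4\sum_i\|Y_i\|_4^2$.*

*Proof.* Expand the fourth power and use $4\|X\|\|Y\|^3\le2\|X\|^2\|Y\|^2+2\|Y\|^4$. This gives
$$\|X+Y\|^4\le\|X\|^4+4\|X\|^2\langle X,Y\rangle+8\|X\|^2\|Y\|^2+3\|Y\|^4.$$
The second term has mean zero, and the mean of the rest is at most $(\|X\|_4^2+4\|Y\|_4^2)^2$. ∎

**Proposition 2.** *Let $h_k\in(0,1]$, and let $(\gamma_k)$ be positive and non-increasing, with $(\gamma_{k-1}/\gamma_k)^2\le1+\mu h_k/4$.*

*(i) If $p\in\{1,2\}$ and a non-negative sequence satisfies $a_k\le(1-\mu h_k/2)a_{k-1}+Ah_k\gamma_k^p$, then $a_k\le\max\{a_0\gamma_0^{-p},4A/\mu\}\,\gamma_k^p$.*

*(ii) In a normed space, $\sum_{j=1}^k(v_{j-1}-v_j)/\gamma_j$ has norm at most $C\gamma_k^{-1/2}$ if all $\|v_j\|\le\gamma_j^{1/2}$. It has norm at most $C(1+\log(\gamma_0/\gamma_k))$ if all $\|v_j\|\le\gamma_j$.*

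*Proof.* For (i), the ratio $a'_k=a_k/\gamma_k^p$ satisfies $a'_k\le(1-\mu h_k/4)a'_{k-1}+Ah_k$, and induction concludes. For (ii), the sum equals
$$\frac{v_0}{\gamma_0}-\frac{v_k}{\gamma_k}+\sum_{j=1}^kv_{j-1}\Big(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Big).$$
Use $\gamma_{j-1}\le2\gamma_j$, and compare with the integral of $x^{-1/2}$ or $x^{-1}$ over $[1/\gamma_0,1/\gamma_k]$. ∎

**Proposition 3.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. and centered, with $\|\xi_i\|_4\le L$. Let $V=V^\circ+\sum_iA_i\xi_i$, where the $A_i$ are deterministic and $V^\circ\in L^4$ is independent of $(\xi_i)$. If $\nabla\Psi$ is $\lambda$-Lipschitz, then for every deterministic matrix $M$,*
$$\Big|\mathbb E\Big\langle M\sum_i\xi_i,\Psi(V)\Big\rangle\Big|\le C(L)\|M\|\Big(\mathbb E\|\nabla\Psi(V)\|\,\Big\|\sum_iA_i\Big\|+\lambda\sum_i\|A_i\|^2\Big).$$

*Proof.* This is the leave-one-out expansion from Stein's method. The vector $V_i=V-A_i\xi_i$ is independent of $\xi_i$. With $\Sigma=\operatorname{Cov}(\xi_i)$, Taylor's formula gives
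$$\mathbb E\langle M\xi_i,\Psi(V)\rangle=\operatorname{Tr}\big(M^\top\mathbb E[\nabla\Psi(V_i)]A_i\Sigma\big)+O(\lambda\|M\|\|A_i\|^2).$$
Since $\operatorname{Tr}\Sigma\le L^2$, replacing $V_i$ by $V$ in the trace adds an error of the same order. Sum over $i$ inside the trace, and then bound it. ∎

**Proposition 4.** *(i) If $Y$ is a Gaussian vector, not necessarily centered, and $\mathbb P(\mathcal G^c)\le1/12$, then $\mathbb E\|Y\|^2\le2\,\mathbb E[\mathbf 1_{\mathcal G}\|Y\|^2]$.*

*(ii) Let $B$ be Gaussian with precision form $\mathcal Q$. Let $B'$ be centered Gaussian on a subspace, with precision form $\mathcal Q'$ there. If $\mathcal Q\le3\mathcal Q'$ on that subspace, then $\mathbb E\|v+\mathcal L(B)\|^2\ge\frac13\mathbb E\|\mathcal L(B')\|^2$ for every linear map $\mathcal L$ and vector $v$.*

*Proof.* For (i), $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Cauchy–Schwarz inequality then gives $\mathbb E[\mathbf 1_{\mathcal G^c}\|Y\|^2]\le\frac12\mathbb E\|Y\|^2$.

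For (ii), every linear functional $l$ satisfies $\operatorname{Var}l(B)=\sup_{A\ne0}l(A)^2/\mathcal Q(A)$. Restricting the supremum to the subspace gives $\operatorname{Var}l(B)\ge\frac13\operatorname{Var}l(B')$. Sum over the coordinates of $\mathcal L$. ∎
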